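# Hypervolume Subset Selection in Three Dimensions: A Polynomial Kernel and a Subexponential Algorithm in the Number of Discarded Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypervolume subset selection asks which $r=n-k$ of $n$ nondominated points should be discarded so that the least dominated volume is lost. The problem is polynomially solvable in two dimensions and NP-hard in three. This article gives two results for three dimensions. First, a set of $r^{\mathcal O(1)}$ points that contains an optimal set of discarded points can be found in polynomial time, which yields a polynomial kernel. Second, the problem can be solved exactly in $2^{\mathcal O(\sqrt r\log r)}+n^{\mathcal O(1)}$ time, compared with the $\mathcal O(n^{3/2}\log n+n^r)$ bound of Bringmann and Friedrich [7]. Under the Exponential Time Hypothesis, the exponent is optimal up to the factor $\log r$. Neither result extends further: in each fixed dimension $d\geqslant4$, the same hypothesis excludes time $2^{o(r)}$ times a polynomial, and there is no polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

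## 1 Introduction

Many evolutionary algorithms for multiobjective optimization rate a population by its hypervolume indicator, the volume that it dominates above a reference point [1, 4]. In each generation they create some offspring and must then discard equally many points. The best choice is a solution of the hypervolume subset selection problem (HSSP): keep $k$ out of $n$ nondominated points in $\mathbb R^d$ so that the indicator is as large as possible. The number $r=n-k$ of discarded points is the number of offspring, and it is often much smaller than $k$.

For $d=2$, Kuhn, Fonseca, Paquete, Ruzika and Figueira [17] wrote the lost volume as the length of a path in a digraph with the Monge property and obtained $\mathcal O(n(k+\log n))$ time. Bringmann, Friedrich and Klitzke [8] reached the same bound independently. With the recent path algorithm of Chi and Lian [10], the formulation in [17] gives $\mathcal O(n\log n)$ time. It works because the discarded points form runs in a linear order, and the losses of different runs add up. Kuhn et al. end with examples showing that both this formulation and their linear programming formulation fail for $d=3$.

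Bringmann, Cabello and Emmerich [6] later proved that the three-dimensional problem is NP-hard and solved it in $n^{\mathcal O(\sqrt k)}$ time, which helps when few points are kept. For small $r$, the best published bound that we know is $\mathcal O(n^{d/2}\log n+n^r)$, due to Bringmann and Friedrich [7]. The usual alternative is to discard a least contributor $r$ times, but this can lose arbitrarily many times more volume than necessary [7]; see also the survey [14].

We show that the three-dimensional HSSP can be solved in
$$2^{\mathcal O(\sqrt r\log r)}+n^{\mathcal O(1)}$$
time (Theorem 21). The algorithm has two parts. A preprocessing step reduces the candidates for removal to $m=r^{\mathcal O(1)}$ points (Theorem 13). A recursive algorithm then solves the reduced instance in $m^{\mathcal O(\sqrt r)}$ time (Theorem 20). Both parts allow arbitrary nonnegative weights on the cells of the coordinate grid. They therefore also apply to weighted hypervolume indicators [21] whenever these weights are available.

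Under the Exponential Time Hypothesis (ETH), known reductions show that the exponent cannot be lowered to $o(\sqrt r)$. We also prove that for $d\geqslant4$ there is no algorithm subexponential in $r$, assuming ETH, and no polynomial kernel, assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ (Theorem 24).

The closest earlier algorithms are those of [6] and of Marx and Pilipczuk [19]. They guess a separator in a planar diagram of the selected points, and we adopt this strategy. That diagram has size $\Theta(k)$, however, and the lost region may border on all $k$ kept points. We show that at most $5r$ of them give an adequate diagram. Each face of this diagram may involve many points, but their status can be described with $\mathcal O(\log m)$ bits.

Subexponential algorithms and kernels are also known for partial covering problems on sparse graphs [12, 16], and we borrow a tie-breaking exchange argument from [12]. The additional difficulty here is that a part of the volume can be shared by any number of discarded points, and that discarding a point creates new neighbors. Our treatment of this difficulty is related to the semi-ladder arguments of Fabiański et al. [11].

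Section 2 fixes the notation and collects the tools. Section 3 describes the preprocessing step, and Section 4 the separator formulation and the algorithm. Section 5 contains the lower bounds, and Section 6 lists what remains open.

## 2 Terminology and Basic Results

We write $p\geqq q$ if $p_i\geqslant q_i$ for all $i$. The componentwise minimum of two points is $p\wedge q$, and that of a nonempty set $T$ is $\bigwedge T$. Further, $[m]:=\{1,\dots,m\}$, $A+v:=A\cup\{v\}$ and $A-v:=A\setminus\{v\}$. Upper bounds on running times count arithmetic operations and comparisons. Statements about kernels and lower bounds refer to rational input encoded in binary.

**Definition 1 (HSSP):**
A set $N\subseteq\mathbb R^d$ is *nondominated* if $p\geqq q$ holds for no two distinct $p,q\in N$. Let $z^{ref}$ be smaller than every point of $N$ in every coordinate. For $K\subseteq N$, let $S(K)$ be the volume of $\bigcup_{p\in K}\{z: z^{ref}\leqq z\leqq p\}$. The *loss* of $R\subseteq N$ is $L(R):=S(N)-S(N\setminus R)$. Given a nondominated set $N$ of $n$ points and $r=n-k\geqslant1$, the *HSSP* asks for an $r$-element subset of least loss. Such a subset is called *optimal*.

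**Definition 2 (Grid Instance):**
A *grid instance* $(N,w)$ of size $m$ consists of a nondominated set $N\subseteq[m]^3$, no two points of which agree in any coordinate, and a weight $w(z)\geqslant0$ for every *cell* $z\in[m]^3$. For $K\subseteq N$ and any integer vector $z$, put
$$K[z]:=\{p\in K:p\geqq z\}.$$
The value $S(K)$ is the total weight of the cells $z$ with $K[z]\neq\emptyset$. Loss and optimality are defined as before.

A three-dimensional HSSP instance yields a grid instance of size $n$. Replace the coordinates by their ranks, breaking ties arbitrarily. Strict inequalities survive, so the set stays nondominated. Let $t_{i,a}$ be the $a$-th smallest $i$-th coordinate, with $t_{i,0}:=z_i^{ref}$, and set $w(z):=\prod_i(t_{i,z_i}-t_{i,z_i-1})$. All values $S(K)$ are preserved. Up to the end of Section 4 we work with grid instances.

The *contribution* of $v\in N\setminus Q$ after $Q$ has been discarded is
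$$c_Q(v):=L(Q+v)-L(Q)=\sum_{z:\ v\in N[z]\subseteq Q+v}w(z).\tag{1}$$
It does not decrease when $Q$ grows.

**Observation 3:**
Given $Z\subseteq N$, one can construct in polynomial time a grid instance of size $|Z|$ on the points of $Z$ in which every $R\subseteq Z$ has its original loss. First set $w(z):=0$ whenever $N[z]\not\subseteq Z$. Then replace the coordinates of $Z$ by their ranks within $Z$. The weight of $z$ is added to the new cell $z'$ with $z_i'=1+|\{p\in Z:p_i<z_i\}|$, and is dropped if $z'\notin[|Z|]^3$.

**Definition 4 (Neighbor Graph):**
For $M\subseteq N$, the graph $G(M)$ has vertex set $M$. Distinct points $u,v$ are adjacent if $M[u\wedge v]=\{u,v\}$.

Equivalently, every other point of $M$ is smaller than both $u$ and $v$ in some coordinate. The next statement is therefore the theorem that graphs of order dimension at most three are planar.

**Theorem 5 (Planarity [20]):** *The graph $G(M)$ is planar for every $M\subseteq N$.*

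**Theorem 6 (Planar Separators [18]):** *A planar graph with $s$ vertices and nonnegative vertex weights has a set of at most $\sqrt{8s}$ vertices whose deletion leaves only components with at most two thirds of the total weight.*

**Lemma 7:** *Let $M\subseteq N$, $v\in M[z]$ and $|M[z]|\geqslant2$. Then $v$ has a neighbor in $G(M)$ that belongs to $M[z]$.*

Proof:
Choose $u\in M[z]-v$ so that the coordinate sum of $u\wedge v$ is largest. Suppose that $M[u\wedge v]$ contains a third point $p$. Then $p\in M[z]$ and $p\wedge v\geqq u\wedge v$. There is a coordinate $i$ with $u_i<v_i$, and in this coordinate $p_i>u_i$. Hence $p\wedge v$ has a larger sum, a contradiction. □

Let $U\subseteq P\subseteq N$ with $|U|=3$. We call $v\in N\setminus P$ *attached* to $(U,P)$ if, for every $u\in U$, some cell $z$ satisfies
$$v\in N[z]\subseteq P+v\quad\text{and}\quad N[z]\cap U=\{u\}.$$

**Lemma 8:** *At most two points are attached to $(U,P)$.*

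Proof:
Let $M:=(N\setminus P)\cup U$. For $u,v,z$ as above we have $M[z]=\{u,v\}$, so $u$ and $v$ are adjacent in $G(M)$. Three attached points would form a $K_{3,3}$ with $U$, contrary to Theorem 5. □

## 3 Preprocessing: Reduction to Few Candidate Points

We maintain a set $Z\subseteq N$ that contains an optimal set, and we shrink it repeatedly. Assume $|Z|>r$. Number the points of $N$, and let the *key* $\kappa_Q(v)$ be the pair consisting of $c_Q(v)$ and the number of $v$. Keys are compared lexicographically.

**Definition 9 (Critical Pair):**
A pair $(Q,v)$ is *critical* if $Q\subseteq Z$, $|Q|=r-1$, and $v$ is the point of $Z\setminus Q$ with the smallest key $\kappa_Q$. In this case $v$ is a *critical point*.

**Lemma 10:** *Some optimal set consists of critical points only.*

Proof:
Among the optimal sets contained in $Z$, let $R$ have the least sum of numbers. Let $v\in R$ and $Q:=R-v$. If some $y\in Z\setminus Q$ had $\kappa_Q(y)<\kappa_Q(v)$, then $Q+y$ would have a smaller loss than $R$, or the same loss and a smaller sum. Thus $(Q,v)$ is critical. □

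There are too many sets $Q$ to inspect them all. The following lemma provides one small set that raises the contributions of the critical points further than any of these sets does.

**Lemma 11:** *Given $U\subseteq Z$ with $|U|\leqslant2$, one can compute in polynomial time a set $P=P(U)\subseteq Z\setminus U$ of size $\mathcal O(r^7\log|Z|)$ such that*
$$c_P(v)>c_Q(v)$$
*for every critical pair $(Q,v)$ with $Q\cap U=\emptyset$ and $v\notin P\cup U$.*

Proof:
Among the critical pairs with $Q\cap U=\emptyset$, let $(Q^*,v^*)$ have the largest key $\theta:=\kappa_{Q^*}(v^*)$. This pair is used only in the analysis. Every $y\in Z\setminus(Q^*+v^*)$ satisfies $\kappa_{Q^*}(y)>\theta$. For such a point define
$$\mathcal F(y):=\{N[z]-y:\ y\in N[z]\subseteq Q^*+y\},$$
and let $T(y)$ be the union of this family. The family contains the empty set, because $N[y]=\{y\}$. By (1),
$$\kappa_{T(y)}(y)=\kappa_{Q^*}(y)>\theta.\tag{2}$$

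Call $y$ *simple* if $T(y)$ is the union of two, possibly equal, members of $\mathcal F(y)$. If $y$ is not simple, then a minimal subfamily with union $T(y)$ has at least three members, each of which contains a point lying in no other member. Three such points form a set $U'\subseteq Q^*$ such that $y$ is attached to $(U',Q^*)$. By Lemma 8, all but at most
$$r+2\binom{r-1}{3}\leqslant r^3$$
points of $Z$ are simple.

Every member of $\mathcal F(y)$ has the form $Q^*[z]$. There are at most $r^3$ sets of this form, since each coordinate of $z$ has $r$ possible positions relative to $Q^*$. Hence $T(y)$ takes at most $r^6$ values on the simple points. All these values belong to the family $\mathcal T$ of those sets
$$(N[z]\cup N[z'])-y\qquad(z,z'\in[m]^3,\ y\in Z)$$
that are contained in $Z\setminus U$ and have fewer than $r$ elements. This family can be listed in polynomial time.

Start with $Y:=Z\setminus U$ and $P:=\emptyset$, and repeat the following steps while $|Y|\geqslant2r^3$.

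1. Put $t:=\lceil|Y|/(2r^6)\rceil$.
2. Among the sets $T\in\mathcal T$ with $|Y\setminus T|\geqslant t$, choose one that maximizes the $t$-th largest key $\kappa_T$ on $Y\setminus T$.
3. Add $T$ to $P$, and delete from $Y$ the $t$ points of $Y\setminus T$ with the largest keys $\kappa_T$.

Finally, add the remaining points of $Y$ to $P$.

Each round multiplies $|Y|$ by at most $1-1/(2r^6)$. There are thus $\mathcal O(r^6\log|Z|)$ rounds, which gives the size bound. In each round at least half of $Y$ is simple, so $t$ simple points of $Y$ share the same set $T(y)$. By (2) and the choice in step 2, every point deleted in step 3 has a key $\kappa_T$ larger than $\theta$.

Now let $(Q,v)$ be as in the statement. Then $v$ was deleted in some round, with a set $T\subseteq P$, and
$$\kappa_P(v)\geqslant\kappa_T(v)>\theta\geqslant\kappa_Q(v).$$
The keys $\kappa_P(v)$ and $\kappa_Q(v)$ have the same second entry, so $c_P(v)>c_Q(v)$. □

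If $P$ raises the contribution of $v$ further than $Q$ does, then $P$ must contain a neighbor of $v$ in $G(N\setminus Q)$. Algorithm 1 guesses such a neighbor, forbids it, and starts again. After three guesses, planarity leaves at most two possibilities for $v$.

**Algorithm 1** Marking the critical points

```
Input:  a grid instance, r, and a set Z with |Z| > r
Output: a set of marked points of Z

P1 := P(∅); mark P1
for u1 in P1 do
    P2 := P({u1}); mark P2
    for u2 in P2 do
        P3 := P({u1, u2}); mark P3
        for u3 in P3 do
            mark the points of Z attached to ({u1, u2, u3}, P1 ∪ P2 ∪ P3)
```

**Lemma 12:** *Algorithm 1 runs in polynomial time and marks $\mathcal O(r^{21}\log^3|Z|)$ points, including all critical points.*

Proof:
The two bounds follow from Lemmas 8 and 11. Let $(Q,v)$ be critical, and assume that $v$ belongs to none of the computed sets $P(U)$. We construct a branch $u^1,u^2,u^3\notin Q$ of the loops.

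Suppose that $U=\{u^1,\dots,u^{i-1}\}$ has been chosen, where $1\leqslant i\leqslant3$, and let $P_i:=P(U)$. Since $Q\cap U=\emptyset$ and $v\notin P_i\cup U$, Lemma 11 gives $c_{P_i}(v)>c_Q(v)$. By (1), there is a cell $z$ with
$$v\in N[z]\subseteq P_i+v\quad\text{and}\quad N[z]\not\subseteq Q+v.$$
Lemma 7, applied to $M=N\setminus Q$, yields a neighbor $u^i\in M[z]$ of $v$ in $G(M)$. This point lies in $P_i\setminus Q$. The cell $z^i:=u^i\wedge v\geqq z$ satisfies
$$N[z^i]\subseteq P_i+v\quad\text{and}\quad N[z^i]\setminus Q=\{u^i,v\}.$$

As $P(U)$ avoids $U$, the points $u^1,u^2,u^3$ are distinct. None of them lies in $Q$, so $N[z^i]\cap\{u^1,u^2,u^3\}=\{u^i\}$ for each $i$. Therefore $v$ is marked in the last line. □

**Theorem 13:** *Given a grid instance and $r$, a set $Z\subseteq N$ of $\mathcal O(r^{22})$ points that contains an optimal set can be computed in polynomial time.*

Proof:
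Start with $Z:=N$. As long as $|Z|>r$ and Algorithm 1 marks a proper subset of $Z$, replace $Z$ by that subset. By Lemmas 10 and 12, $Z$ always contains an optimal set. At the end, $|Z|=r$ or $|Z|=\mathcal O(r^{21}\log^3|Z|)$. Either case gives $|Z|=\mathcal O(r^{22})$. □

The decision version of the HSSP asks whether some $r$-element set has loss at most a given bound $\tau$. A *polynomial kernel* is a polynomial-time transformation into an equivalent instance of $r^{\mathcal O(1)}$ bits.

**Corollary 14 (Kernel):** *The decision version of the three-dimensional HSSP has a polynomial kernel in $r$.*

Proof:
Theorem 13 and Observation 3 give an equivalent grid instance with $r^{\mathcal O(1)}$ cells. Collect its weights and $\tau$ in a vector $a\in\mathbb Q^s$. The algorithm of Frank and Tardos [13] computes in polynomial time an integer vector $\bar a$, with entries of $\mathcal O(s^3)$ bits, such that $a\cdot b$ and $\bar a\cdot b$ have the same sign for all $b\in\{-1,0,1\}^s$. Replacing $a$ by $\bar a$ preserves nonnegativity and every comparison $L(R)\leqslant\tau$.

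The resulting instance has $r^{\mathcal O(1)}$ bits. The decision problem for grid instances is in NP, and the three-dimensional HSSP is NP-complete [6]. A polynomial-time reduction therefore turns it back into an HSSP instance. □

**Observation 15:**
The set $(Q^*+v^*)\setminus U$ also has the property required of $P(U)$, and it has at most $r$ elements. The proof of Lemma 12 thus shows that there are at most $r+r^2+3r^3$ critical points. The larger exponent in Theorem 13 is the price of finding them in polynomial time.

## 4 A Separator Formulation for the Discarded Points

This section shows that every set of $r$ discarded points can be split into independent parts by guessing $\mathcal O(\sqrt r)$ objects, each taken from a family of polynomial size. The first step replaces the kept points by $\mathcal O(r)$ representatives.

**Lemma 16:** *Let $R\subseteq N$ with $|R|=r$, and let $K:=N\setminus R$. There is a set $B\subseteq K$ with $|B|\leqslant5r$ such that, for every integer vector $z$,*
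$$B[z]=\emptyset\ \text{ and }\ R[z]\neq\emptyset\quad\Longrightarrow\quad R[z]=N\Big[\bigwedge R[z]\Big].\tag{3}$$

Proof:
Call a nonempty set $T\subseteq R$ *blocked* if $K[\bigwedge T]\neq\emptyset$. Let $B$ be an inclusion-minimal subset of $K$ such that $B[\bigwedge T]\neq\emptyset$ for every blocked $T$.

To prove (3), let $T:=R[z]$. Since $\bigwedge T\geqq z$, we have $B[\bigwedge T]=\emptyset$, so $T$ is not blocked. Hence $N[\bigwedge T]=R[\bigwedge T]=T$.

It remains to bound $|B|$. By minimality, every $b\in B$ has a set $T_b\subseteq R$ with
$$B\Big[\bigwedge T_b\Big]=\{b\}.\tag{4}$$
Choose $T_b$ as small as possible. Any nonempty $T'\subseteq T_b$ with $b\geqq\bigwedge T'$ also satisfies (4). The index sets $\{i:u_i<b_i\}$, for $u\in T_b$, therefore form a minimal cover of $\{1,2,3\}$. None of them is all of $\{1,2,3\}$, because $N$ is nondominated. Thus $|T_b|\in\{2,3\}$.

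*Case 1:* $|T_b|=2$. One point $u\in T_b$ agrees with $\bigwedge T_b$ in two coordinates. Let $i$ be the remaining coordinate, and charge $b$ to $(u,i)$. If $b$ and $b'$ are charged to the same pair, then $\bigwedge T_b$ and $\bigwedge T_{b'}$ differ at most in coordinate $i$. They are then comparable, and (4) forces $b=b'$. This case covers at most $3r$ points.

*Case 2:* $|T_b|=3$. Then $T_b=\{u^1,u^2,u^3\}$, where $u^i$ is smaller than $b$ in coordinate $i$ only. By Lemma 7, $b$ has a neighbor $p^i\geqq u^i\wedge b$ in $G(R\cup B)$. Since $u^i\wedge b\geqq\bigwedge T_b$, equation (4) gives $p^i\in R$. The point $p^i$ exceeds $b$ in the two coordinates other than $i$, so it is smaller than $b$ in coordinate $i$. Hence $p^1,p^2,p^3$ are distinct.

If $s$ points fall under Case 2, we obtain a bipartite planar graph with $s+r$ vertices and $3s$ edges. Euler's formula gives $3s\leqslant2(s+r)$, that is, $s\leqslant2r$. □

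The elements $x\in[m]^2$ are called *columns*. The column of a point or cell $z$ is $(z_1,z_2)$. Two columns are adjacent if they have Euclidean distance one, and a *rectangle* is a product of two integer intervals. For $B\subseteq N$, define the height
$$h_B(x):=\max\big(\{0\}\cup\{p_3:\ p\in B,\ (p_1,p_2)\geqq x\}\big).$$
It is nonincreasing in $x$. The next lemma is the usual dimension sweep, as in [3].

**Lemma 17:** *The set $[m]^2$ can be partitioned into at most $2|B|+1$ rectangles, on each of which $h_B$ is constant.*

Proof:
Process the points of $B$ by decreasing third coordinate, followed by the auxiliary point $(m,m,0)$. A point $p$ covers the columns $x\leqq(p_1,p_2)$, so the columns covered at any time form a staircase. Those newly covered by $p$ have height $p_3$. If $p$ covers $j$ maximal corners of the previous staircase, vertical cuts at these corners divide the new columns into at most $j+1$ rectangles. These corners are never maximal again, so the numbers $j$ add up to at most $|B|$. □

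**Definition 18 (Cut):**
A *record* is a triple $(\Delta,h,F)$, where $\Delta\subseteq[m]^2$ is a rectangle, $h\in\{0,\dots,m\}$, and $F$ is empty or equal to $N[z]$ for some cell $z$. If $(a_1,a_2)$ is the smallest column of $\Delta$, the record *fixes* the points of $N[(a_1,a_2,h)]$.

A *cut* $\sigma$ is a set of records. Let $X_\sigma$ be the set of points fixed by its records. Let $R_\sigma$ consist of the points of $X_\sigma$ that lie in one of its sets $F$, and let $K_\sigma:=X_\sigma\setminus R_\sigma$.

A cut discards $R_\sigma$, keeps $K_\sigma$, and divides the rest of the problem as follows. Let $\Omega_1,\dots,\Omega_s$ be the connected components of the columns outside its rectangles. Let $N_j$ consist of the points of $N\setminus X_\sigma$ whose column lies in $\Omega_j$, and set
$$w_j(z):=\begin{cases}w(z)&\text{if }(z_1,z_2)\in\Omega_j\text{ and }K_\sigma[z]=\emptyset,\\0&\text{otherwise.}\end{cases}$$
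Each $(N_j,w_j)$ is a grid instance of size $m$. Denote its value function by $S_j$. For arbitrary subsets $R_j\subseteq N_j$ and $R:=R_\sigma\cup R_1\cup\dots\cup R_s$, we have
$$S(N\setminus R)\geqslant S(K_\sigma)+\sum_{j=1}^sS_j(N_j\setminus R_j).\tag{5}$$
Indeed, the right-hand side counts the weight of each cell at most once, and only if the cell is dominated by a point outside $R$.

**Theorem 19 (Separation):** *For every $R\subseteq N$ with $|R|=r\geqslant1$, there is a cut $\sigma$ with at most $10\sqrt r$ records such that, with $R_j:=R\cap N_j$,*

1. *$R=R_\sigma\cup R_1\cup\dots\cup R_s$,*
2. *$|R_j|\leqslant2r/3$ for all $j$, and*
3. *inequality (5) holds with equality.*

Proof:
Let $K:=N\setminus R$. Take $B$ from Lemma 16, and partition the columns into at most $10r+1$ rectangles by Lemma 17. Join two rectangles if they contain adjacent columns. This graph is a contraction of the square grid, so it is planar. Weight each rectangle by the number of points of $R$ whose column it contains. Theorem 6 gives a separator of at most $\sqrt{8(10r+1)}\leqslant10\sqrt r$ rectangles.

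Let $\Delta$ be a separator rectangle with smallest column $(a_1,a_2)$, and let $h$ be the value of $h_B$ on $\Delta$. Put $F:=R[(a_1,a_2,h+1)]$. Since $B[(a_1,a_2,h+1)]=\emptyset$, implication (3) shows that $(\Delta,h,F)$ is a record. Let $\sigma$ consist of these records.

The number $h$ is zero or the third coordinate of a point of $B$. No point of $R$ has this third coordinate, so $F=R[(a_1,a_2,h)]$. It follows that
$$R_\sigma=R\cap X_\sigma\quad\text{and}\quad K_\sigma=K\cap X_\sigma.$$
By the definition of $X_\sigma$, we also have the following property.

$(*)$ If $p\in N\setminus X_\sigma$, $x\leqq(p_1,p_2)$ and $h_B(x)\leqslant p_3$, then $x$ lies in no separator rectangle.

Since $N$ is nondominated, $h_B(p_1,p_2)\leqslant p_3$ for every $p\in N$. By $(*)$, every point outside $X_\sigma$ therefore belongs to some $N_j$. This proves the first claim. Each $\Omega_j$ is the union of the rectangles of one component left by the separator, which proves the second.

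For the third claim, consider a cell $z$ with $K[z]\neq\emptyset$ and $K_\sigma[z]=\emptyset$. Let $p$ be the point of $K[z]$ with the largest third coordinate. Then $p\notin X_\sigma$ and $p_3=h_K(z_1,z_2)$. Every column $x$ with $(z_1,z_2)\leqq x\leqq(p_1,p_2)$ satisfies
$$h_B(x)\leqslant h_K(x)\leqslant h_K(z_1,z_2)=p_3.$$
By $(*)$, none of these columns lies in a separator rectangle. They form a connected set, so they all lie in one component $\Omega_j$. Hence $p\in N_j\setminus R_j$ and $w_j(z)=w(z)$, and the weight of $z$ is counted on the right-hand side of (5). □

Algorithm 2 tries all small cuts. It does not need to test whether a cut arises from the construction above, because (5) is valid for every cut.

**Algorithm 2** Solve$(N,w,r)$

```
Input:  a grid instance (N, w) and an integer r ≥ 0
Output: for every ρ ≤ min(r, |N|), a ρ-element set of least loss

store the empty set for ρ = 0; if r = 0 then return
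for every cut σ with at most 10√r records do
    for j = 1, ..., s do Solve(N_j, w_j, ⌊2r/3⌋)
    for ρ = 1, ..., min(r, |N|) do
        if possible, choose one returned set R_j for each j so that
            |R_σ| + Σ|R_j| = ρ and the right-hand side of (5) is largest
        if this value is the best so far for ρ, store R_σ ∪ R_1 ∪ ... ∪ R_s
```

**Theorem 20:** *A grid instance of size $m\geqslant2$ can be solved in $m^{\mathcal O(\sqrt r)}$ time and polynomial space.*

Proof:
We prove correctness by induction on $r$. Fix $\rho\geqslant1$ and apply Theorem 19 to a $\rho$-element set $R$ of least loss. The resulting cut is among those tried, and each $R\cap N_j$ has at most $\lfloor2r/3\rfloor$ elements. By induction, the algorithm finds a choice for which the right-hand side of (5) is at least $S(N\setminus R)$. By (5), the set finally stored for $\rho$ has least loss.

The choice of the sets $R_j$ takes polynomial time, by dynamic programming over $j$ and the number of points used so far. There are $m^{\mathcal O(1)}$ records, and a cut has at most $m^2$ components. The running time therefore satisfies
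$$T(0)=m^{\mathcal O(1)},\qquad T(r)\leqslant m^{\mathcal O(\sqrt r)}\,T(\lfloor2r/3\rfloor).$$
The exponents are bounded by a geometric series, so $T(r)=m^{\mathcal O(\sqrt r)}$. The cuts can be enumerated one at a time, which gives the space bound. □

**Theorem 21:** *The three-dimensional HSSP with $r=n-k$ can be solved deterministically in $2^{\mathcal O(\sqrt r\log r)}+n^{\mathcal O(1)}$ time and polynomial space. The same holds for every grid instance of size $n$.*

Proof:
Theorem 13 and Observation 3 produce, in polynomial time, a grid instance of size $\mathcal O(r^{22})$ whose optimal sets are optimal for the input. Apply Theorem 20 to it. □

## 5 Lower Bounds

ETH states that there is a constant $\delta>0$ such that 3-SAT with $s$ variables cannot be solved in $\mathcal O(2^{\delta s})$ time [15]. Below, $|I|$ is the encoding length of an instance. For three dimensions, the lower bound follows by combining two known results.

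**Observation 22:**
Under ETH, the three-dimensional HSSP has no $2^{o(\sqrt r)}|I|^{\mathcal O(1)}$ algorithm. De Berg et al. [2] exclude $2^{o(\sqrt s)}$ time for Vertex Cover, and hence for Independent Set, on $s$-vertex induced subgraphs of the triangular grid (the two-dimensional augmented grid in their terminology). The polynomial-time reduction in [6, Theorem 3.4] turns the search for $\ell$ independent vertices in such a graph into an HSSP instance with $n-k=s-\ell$.

In four dimensions, nonplanar graphs can be encoded without increasing $r$. Call a graph *admissible* if its vertex set is partitioned into two sides $V_1,V_2$, each inducing a subgraph of maximum degree at most one, and if its vertices and edges carry positive integer weights. The *cost* of a vertex set is the total weight of the vertices and edges that it induces. We first represent such a graph by horizontal and vertical strips, in the spirit of Chan and Grant [9], and then reproduce the cost by ordinary volume.

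**Lemma 23:** *Let $H$ be an admissible graph of total weight $m$. In time polynomial in $m$, one can construct a number $\gamma>0$ and a nondominated set $N\subseteq\mathbb Q^4$, with reference point $0$, that contains a point $p^v$ for each vertex $v$ and has the following property. For every $R\subseteq N$ and every integer $0\leqslant\beta\leqslant m$, we have $L(R)\leqslant(\beta+\frac12)\gamma$ if and only if $R=\{p^v:v\in W\}$ for a vertex set $W$ of cost at most $\beta$.*

Proof:
Assign distinct closed intervals $I_v\subseteq(0,1)$ of equal length to the vertices. Intervals on the same side are chosen to overlap in their interiors if the vertices are adjacent, and to be disjoint otherwise. Represent $v\in V_1$ by the strip $[0,1]\times I_v$, and $v\in V_2$ by $I_v\times[0,1]$.

Every vertex has an open region covered only by its own strip. Every edge has an open region covered only by the strips of its two ends. Place in each such region as many *markers* as the corresponding weight, using distinct coordinates. After passing to ranks, the markers are $(x,\pi(x))$, $x\in[m]$, for a permutation $\pi$. The bounding box $[a,a']\times[b,b']$ of the markers in the strip of $v$ contains no other marker.

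We first define the points in the grid $[m+1]^4$. Put
$$\varphi(x,y):=(x,\ m+1-x,\ y,\ m+1-y),\qquad p^v:=(a',\ m+1-a,\ b',\ m+1-b).$$
Then $p^v\geqq\varphi(x,y)$ if and only if $(x,y)$ lies in the box of $v$. The cells $\varphi(x,\pi(x))$ are called *marker cells*. For each $x\in[m]$, add the four *guards*
$$(x,\ m-x,\ m+1,\ m+1),\qquad(m+1,\ m+1,\ x,\ m-x),$$
$$(x,\ m+1-x,\ \pi(x)-1,\ m+1),\qquad(x,\ m+1-x,\ m+1,\ m-\pi(x)).$$
Omit guards that have a zero coordinate or are dominated by another guard.

Within $[m]^4$, guards of the first two types dominate exactly the cells with $z_1+z_2\leqslant m$ or $z_3+z_4\leqslant m$. Any other cell with coordinate sum at most $2m+2$ has the form $\varphi(x,y)$. Among these cells, guards of the last two types dominate exactly those with $y\neq\pi(x)$. The marker cells are therefore precisely the cells of $[m]^4$ with sum at most $2m+2$ that no guard dominates.

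Let $N$ consist of the guards and the points $p^v$. Each $p^v$ dominates a marker cell that no other point dominates, so it is not dominated itself. No $p^v$ dominates a guard, since every guard has a coordinate $m+1$. Hence $N$ is nondominated.

Let $M:=2m^4$ and $\gamma:=M^{-(2m+2)}$. On each axis, give the $j$-th interval of the grid length $M^{-j}$ for $j\leqslant m$, and give the last interval length $M^{3m}$. This turns $N$ into a rational point set with polynomially many bits.

Discarding a guard $g$ loses the cell $g$, whose volume is at least $1>(m+1)\gamma$. Discarding the points of a vertex set $W$ loses exactly $\operatorname{cost}(W)$ marker cells, each of volume $\gamma$. All other lost cells lie in $[m]^4$ and have sum at least $2m+3$, so their total volume is at most $m^4\gamma/M=\gamma/2$. The claim follows. □

**Theorem 24:** *Let $d\geqslant4$ be fixed.*

1. *Under ETH, the $d$-dimensional HSSP has no $2^{o(r)}|I|^{\mathcal O(1)}$ algorithm.*
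2. *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, its decision version has no polynomial kernel in $r$.*

Proof:
It suffices to treat $d=4$, since further coordinates can be set to one. Subdividing every edge of a graph $(V,E)$ twice increases its independence number by exactly $|E|$. The old and the new vertices then form the two sides of an admissible graph.

*Part 1.* Under ETH, one cannot decide in $2^{o(|V|+|E|)}$ time whether $(V,E)$ has $\ell$ independent vertices [15]. Give the subdivided graph unit weights, and put $r:=\beta:=\ell+|E|$. A set of $r$ vertices has cost at most $\beta$ if and only if it is independent. Lemma 23 gives an equivalent HSSP instance with $r\leqslant|V|+|E|$.

*Part 2.* We use the cross-composition theorem [5]. It excludes a polynomial kernel under the stated assumption if $t$ instances of an NP-hard problem can be combined, in polynomial time, into one instance that is positive exactly when one of them is. The new parameter must be polynomial in $\log t$ and the largest input size. The inputs may be assumed to belong to one class of a polynomial equivalence relation, which lets us assume a common target size.

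Take Independent Set instances $(H_j,\ell)$, $0\leqslant j<t$, on twice subdivided graphs, with $\ell\leqslant|V(H_j)|$. By repeating instances, assume $t=2^q$. Form the disjoint union of the graphs. For $i\in[q]$ and $e\in\{0,1\}$, add *selectors* $s_{ie}\in V_1$ and $s'_{ie}\in V_2$, together with the edges
$$s_{i0}s_{i1},\qquad s'_{i0}s'_{i1},\qquad s_{i0}s'_{i1},\qquad s_{i1}s'_{i0}.$$
Whenever the $i$-th bit of $j$ differs from $e$, join $s_{ie}$ to all vertices of $H_j$ in $V_2$, and join $s'_{ie}$ to all vertices of $H_j$ in $V_1$. Put $r:=2q+\ell$ and $\beta:=2q+2\ell$. Selectors get weight $1$, all other vertices weight $2$, and all edges weight $\beta+1$. This graph is admissible.

A set of $r$ vertices has cost at most $\beta$ exactly when it is independent and contains at least $2q$ selectors. An independent set contains at most two selectors for each $i$, and it contains two only if they are $s_{ie}$ and $s'_{ie}$ for the same $e$. The selectors thus spell the bits of an index $j$, and the other $\ell$ vertices form an independent set of $H_j$. Conversely, $\ell$ independent vertices of $H_j$ together with the selectors spelling $j$ have cost $\beta$. Lemma 23 completes the composition, with parameter $r=2\log_2t+\ell$. □

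## 6 Conclusion

In two dimensions, the loss of a set of discarded points splits along a linear order. In three dimensions, it splits along a planar map with $\mathcal O(r)$ faces, however many points are kept. Together with the polynomial bound on the number of critical points, this gives an exact algorithm with running time $2^{\mathcal O(\sqrt r\log r)}+n^{\mathcal O(1)}$. In combination with [6], it also gives the bound $n^{\mathcal O(\sqrt{\min\{k,\,n-k\}})}$ for $0<k<n$. Under the assumptions of Theorem 24, three is the last dimension with an algorithm subexponential in $r$ or a kernel polynomial in $r$.

Three questions remain. A factor $\log r$ separates the exponents in Theorem 21 and Observation 22. The polynomials in the preprocessing step have large degree, so the algorithm is not practical as stated, although Observation 15 suggests that a much smaller candidate set may be computable. Finally, the construction in Lemma 23 uses lengths of exponentially different magnitudes, and we have not proved Theorem 24 for polynomially bounded integer coordinates.

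## References

[1] J. Bader and E. Zitzler. HypE: An Algorithm for Fast Hypervolume-Based Many-Objective Optimization. *Evolutionary Computation*, 19(1):45–76, 2011.

[2] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. C. van der Zanden. A Framework for Exponential-Time-Hypothesis-Tight Algorithms and Lower Bounds in Geometric Intersection Graphs. *SIAM Journal on Computing*, 49(6):1291–1331, 2020.

[3] N. Beume, C. M. Fonseca, M. López-Ibáñez, L. Paquete, and J. Vahrenhold. On the Complexity of Computing the Hypervolume Indicator. *IEEE Transactions on Evolutionary Computation*, 13(5):1075–1082, 2009.

[4] N. Beume, B. Naujoks, and M. Emmerich. SMS-EMOA: Multiobjective Selection Based on Dominated Hypervolume. *European Journal of Operational Research*, 181(3):1653–1669, 2007.

[5] H. L. Bodlaender, B. M. P. Jansen, and S. Kratsch. Kernelization Lower Bounds by Cross-Composition. *SIAM Journal on Discrete Mathematics*, 28(1):277–305, 2014.

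[6] K. Bringmann, S. Cabello, and M. T. M. Emmerich. Maximum Volume Subset Selection for Anchored Boxes. In *Symposium on Computational Geometry (SoCG)*, 2017. Full version: arXiv:1803.00849.

[7] K. Bringmann and T. Friedrich. An Efficient Algorithm for Computing Hypervolume Contributions. *Evolutionary Computation*, 18(3):383–402, 2010.

[8] K. Bringmann, T. Friedrich, and P. Klitzke. Two-dimensional Subset Selection for Hypervolume and Epsilon-Indicator. In *Genetic and Evolutionary Computation Conference (GECCO)*, 2014.

[9] T. M. Chan and E. Grant. Exact Algorithms and APX-Hardness Results for Geometric Packing and Covering Problems. *Computational Geometry*, 47(2):112–124, 2014.

[10] S. Chi and J. Lian. A Deterministic $O(n\log n)$ Algorithm for Fixed-Link Shortest Paths in Concave Monge Graphs. arXiv:2611.37194, 2026.

[11] G. Fabiański, M. Pilipczuk, S. Siebertz, and S. Toruńczyk. Progressive Algorithms for Domination and Independence. In *Symposium on Theoretical Aspects of Computer Science (STACS)*, 2019.

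[12] F. V. Fomin, D. Lokshtanov, V. Raman, and S. Saurabh. Subexponential Algorithms for Partial Cover Problems. *Information Processing Letters*, 111(16):814–818, 2011.

[13] A. Frank and É. Tardos. An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization. *Combinatorica*, 7(1):49–65, 1987.

[14] A. P. Guerreiro, C. M. Fonseca, and L. Paquete. The Hypervolume Indicator: Problems and Algorithms. arXiv:2005.00515, 2020.

[15] R. Impagliazzo, R. Paturi, and F. Zane. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[16] T. Koana, C. Komusiewicz, A. Nichterlein, and F. Sommer. Covering Many (or Few) Edges with $k$ Vertices in Sparse Graphs. arXiv:2201.05465, 2022.

[17] T. Kuhn, C. M. Fonseca, L. Paquete, S. Ruzika, and J. R. Figueira. Hypervolume Subset Selection in Two Dimensions: Formulations and Algorithms. Preprint, May 2014.

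[18] R. J. Lipton and R. E. Tarjan. A Separator Theorem for Planar Graphs. *SIAM Journal on Applied Mathematics*, 36(2):177–189, 1979.

[19] D. Marx and M. Pilipczuk. Optimal Parameterized Algorithms for Planar Facility Location Problems Using Voronoi Diagrams. In *European Symposium on Algorithms (ESA)*, 2015.

[20] W. Schnyder. Planar Graphs and Poset Dimension. *Order*, 5(4):323–343, 1989.

[21] E. Zitzler, D. Brockhoff, and L. Thiele. The Hypervolume Indicator Revisited: On the Design of Pareto-Compliant Indicators via Weighted Integration. In *Evolutionary Multi-Criterion Optimization (EMO)*, 2007.
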